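# Lower Bounds for the Joint Replenishment and Assembly Problems

Claude

*Autonomous unpublished manuscript*

Levi, Roundy, and Shmoys gave primal-dual 2-approximation algorithms for two models of deterministic inventory theory: the joint replenishment problem and the multistage assembly problem. They asked how well the first problem can be approximated, and how tight their linear-programming (LP) relaxations are. The joint replenishment problem has since been shown to be APX-hard, and the best published lower bound on the integrality gap of either relaxation is 1.245.

We show that, assuming the Unique Games Conjecture, it is NP-hard to approximate the joint replenishment problem within any constant factor below $7/5$, and the assembly problem within any constant factor below $3/2$. Without the conjecture, the same reductions give $7/6$ and $6/5$. We also prove, unconditionally, that the relaxation of the assembly problem has integrality gap at least $2-2/(3\sqrt3)>1.615$. The bounds for the assembly problem are approached as the depth of the product tree grows. All results hold with time-invariant ordering costs, both for demands with deadlines and for additive holding costs with time-varying rates and data encoded in binary.

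*Key words:* hardness of approximation; integrality gaps; inventory models; maximum acyclic subgraph

## 1. Introduction.

This paper studies how far the performance guarantees of Levi et al. [13] for the *joint replenishment problem* (JRP) and the *assembly problem* can be improved.

In the assembly problem, $N$ items form a tree rooted at the end product, item 0. Each other item $i$ is assembled into its parent $\sigma(i)$. The end product has a known demand $d_t$ in each period $t=1,\dots,T$. An order of item $i$ costs $K_i$, regardless of its size. A unit of item $i$ that is ordered in period $s$ for the demand of period $t\ge s$ incurs an echelon holding cost $h^i_{st}$, which is nonnegative and nonincreasing in $s$.

It suffices to consider nested policies (Crowston and Wagner [8]; see [13, §5.1]). Thus a *policy* specifies sets of ordering periods $O_i\subseteq O_{\sigma(i)}$, and each item serves each demand from its latest order that is not after that demand. The objective is the total ordering and holding cost. If the tree has depth one and the root has no holding cost, we have an instance of the JRP, in which the orders of the root are the joint orders.

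We work with two special cases of the holding cost.

- In an *additive instance*, $h^i_{st}=h^i_s+\dots+h^i_{t-1}$ for nonnegative rates $h^i_s$. This is the traditional cost structure.
- In a *window instance*, each item has a family of time intervals, called *windows*, and must order at least once in each. Only ordering costs are paid. This corresponds to holding costs in $\{0,\infty\}$. It is known as the JRP with deadlines for depth one, and as offline multi-level aggregation with deadlines in general (Becchetti et al. [2], Bienkowski et al. [4]).

Levi et al. [13] proved a guarantee of 2, relative to natural LP relaxations, for both the JRP and the assembly problem. For the JRP, this was improved to 1.8 by Levi et al. [14] and to 1.791 by Bienkowski et al. [6]. For the JRP with deadlines, Nonner and Souza [16] obtained $5/3$, and Bienkowski et al. [5] obtained 1.574. We know of no published improvement for the assembly problem.

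The known lower bounds are much weaker. Arkin et al. [1] proved that the JRP is NP-hard, and Levi and Yedidsion [15] did so for additive instances of the assembly problem. The JRP with deadlines is APX-hard [16], even when all windows have equal length [5]. This excludes an approximation scheme, but we are not aware of an explicit inapproximability constant for either problem. As for integrality gaps, Levi et al. [13] report a lower bound of 1.23 for the JRP, and Bienkowski et al. [5] give a computer-assisted bound of 1.245. The assembly problem inherits these bounds.

Our main result is that, under the Unique Games Conjecture (UGC) of Khot [12], it is NP-hard to approximate the JRP within $7/5-\varepsilon$ and the assembly problem within $3/2-\varepsilon$. Without the UGC, we obtain $7/6-\varepsilon$ and $6/5-\varepsilon$. A proof of the UGC has recently been announced (OpenAI [17]); given that theorem, the larger constants also require only $\mathrm P\ne\mathrm{NP}$. For the JRP with deadlines, the best achievable factor then lies between 1.4 and 1.574.

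We also show that the relaxation used in [13] for the assembly problem has integrality gap greater than 1.615. For the JRP with deadlines the gap is at most 1.574 [5], so on window instances the relaxation is strictly weaker for deep trees than for the JRP.

All of these bounds hold for both window instances and additive instances. The trees used for the assembly problem have a constant depth that depends on $\varepsilon$. The additive instances have time-varying rates and use numbers that are exponentially large but of polynomial bit length.

The reductions start from the maximum acyclic subgraph problem, whose hardness is due to Guruswami et al. [10, 11] and Bhangale and Khot [3]. We cut time into blocks and read the position of an order within its block as a number. Suitable windows force an item to place an extra order between two of its blocks unless this number strictly decreases. Two obstacles must then be overcome.

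First, all of these constraints point forward in time, so a policy might satisfy them simply by letting the positions drift downward. We prevent this by having each item sample its blocks at a random time scale. The use of many scales to hide the direction of an acyclic graph goes back to Charikar et al. [7] and is central in [11]. Our entropy argument is also close to the local repetition lemma of Feige et al. [9].

Second, a policy may order several times in one block, and so offer a choice of positions to the items below. For the JRP, we bound the value of this choice by a collision probability (Lemma 3.1). For the assembly problem, we show that its total value over all levels of the tree is bounded independently of the depth.

Section 2 develops the construction common to all of the results. We apply it to the JRP in §3 and to the assembly problem in §4, and close with some open questions.

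## 2. A sampling framework.

We first show that it is enough to construct window instances. We then describe the tree of items, and finally the windows that encode a directed graph. Throughout, $[k]=\{1,\dots,k\}$.

### 2.1. From windows to holding costs.

Let $\mathcal S(i)$ be the set of items on the path from $i$ to the root, including $i$. The relaxation of the assembly problem in [13], called (P2) there, is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{i,s}K_i\,y^i_s+\sum_i\sum_{s\le t}d_t\,h^i_{st}\,x^i_{st}\\
\text{subject to}\quad&\sum_{s\le t}x^i_{st}=1\quad\text{for all } i,t,\\
&0\le x^i_{st}\le y^j_s\quad\text{for all } i,\ s\le t,\ j\in\mathcal S(i).
\end{aligned}\tag{P}
$$

For a window instance $\mathcal I$, let $\mathrm{LP}(\mathcal I)$ be the minimum of $\sum_{i,s}K_iy^i_s$ over all $y\ge0$ such that $y^i_s\le y^{\sigma(i)}_s$ and $\sum_{s\in W}y^i_s\ge1$ for every window $W$ of item $i$. The next lemma uses the familiar device of imitating deadlines by steep costs.

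**Lemma 2.1.** *Given a window instance $\mathcal I$ with $\kappa=\sum_iK_i$ and a rational $\eta>0$, one can construct in polynomial time an additive instance $\mathcal I'$, with the same tree and ordering costs, such that*

$$\mathrm{OPT}(\mathcal I)\le \mathrm{OPT}(\mathcal I')\le \mathrm{OPT}(\mathcal I)+\kappa+\eta .$$

*The value of (P) on $\mathcal I'$ is at most $\mathrm{LP}(\mathcal I)+\kappa+\eta$. Items without windows receive zero holding cost.*

*Proof.* Add a period at the start, so that all windows lie in $\{2,\dots,T\}$. Take an integer $\Lambda\ge\max\{2,\kappa T,NT^2/\eta\}$ and set $d_t=\Lambda^{2t}$. Let $e_i(s)$ be the smallest right endpoint of a window of $i$ that lies entirely after $s$. Set $h^i_s=\Lambda^{1-2e_i(s)}$, or $h^i_s=0$ if there is no such window.

The product $d_th^i_s$ is at least $\Lambda$ if $(s,t]$ contains a window of $i$, and at most $1/\Lambda$ otherwise. Hence $d_th^i_{st}\ge\Lambda$ in the first case, and $d_th^i_{st}\le T/\Lambda$ in the second.

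Given a feasible policy for $\mathcal I$, add an order of every item in period 1, at cost $\kappa$. If item $i$ now serves period $t$ from $s$, then $(s,t]$ contains no order of $i$, and hence no window of $i$. The total holding cost is therefore at most $NT^2/\Lambda\le\eta$.

Conversely, a policy for $\mathcal I'$ either meets every window or pays at least $\Lambda$ for the demand at the right endpoint of a missed window. Since $\Lambda\ge\kappa T\ge\mathrm{OPT}(\mathcal I)$, it costs at least $\mathrm{OPT}(\mathcal I)$ in both cases.

Finally, extend a fractional solution of $\mathcal I$ by $y^i_1=1$. For each $(i,t)$, take the largest $s$ with $y^i_s+\dots+y^i_t\ge1$. Then $(s,t]$ contains no window of $i$. Distribute the variables $x^i_{s't}$ over $s'\in[s,t]$ so that they sum to 1 and $x^i_{s't}\le y^i_{s'}$. This is feasible for (P), with holding cost at most $\eta$. □

### 2.2. The tree of items.

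Let $G$ be a connected Eulerian directed multigraph with vertex set $V$ and $m$ arcs. Fix an Euler tour $v_0,\dots,v_{m-1}$, with indices taken modulo $m$. Let $\deg(v)$ be the out-degree of $v$, and let $\pi(v)=\deg(v)/m$. A *stationary walk* starts at a vertex drawn from $\pi$ and repeatedly follows a uniformly random outgoing arc. Because $G$ is Eulerian, each vertex of the walk has distribution $\pi$, and each step is a uniformly random arc.

The construction has integer parameters $k\ge2$, $M\ge3$, and $D\ge1$, and a root weight $\lambda\in[0,1]$. Set

$$R=\lceil 2M^4\ln k\rceil,\qquad L=(mM^R)^D .$$

The horizon consists of $L$ consecutive *blocks* of $k$ periods each. We write $(p,a)$ for the period in position $a\in[k]$ of block $p$. Block $p$ has the *label* $v_p$.

The tree has levels $0,\dots,D$. Each item has a *track*, which is an increasing sequence of blocks. The track of the root consists of all blocks. We maintain two properties for each item at a level $u<D$: the length of its track is a multiple of $(mM^R)^{D-u}$, and the labels along its track follow the Euler tour cyclically.

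The children of such an item are defined by the following experiment. The random choices in its three steps are independent.

*Step 1.* Choose a *scale* $r$ uniformly from $\{0,\dots,R-1\}$. Cut the track into *cells* of $mM^r$ consecutive entries. Each cell contains exactly $\deg(v)M^r$ blocks with label $v$. Cut the sequence of cells into *groups* of $M$ consecutive cells.

*Step 2.* Choose vertices $w_1,w_2,\dots$ by one of two rules, fixed for the whole instance.

- Under the *tour rule*, $w_j=v_{j+\omega}$, where $\omega$ is uniform modulo $m$.
- Under the *walk rule*, which we use only when $D=1$, the sequence $w_1,\dots,w_M$ is a stationary walk, and it is repeated with period $M$.

*Step 3.* Choose $\theta_1,\dots,\theta_M$ independently and uniformly from $(0,1]$, and repeat them with period $M$. From the $j$th cell, select the $\lceil\theta_j\deg(w_j)M^r\rceil$th block with label $w_j$.

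The selected blocks form a track. We create one child for each track that has positive probability. The two properties above are preserved, and every track length is a multiple of $M$.

Repeating the experiment from the root gives a random path $I_0,I_1,\dots,I_D$ in the tree. Let $\ell_i$ be the length of the track of item $i$. We set $K_0=\lambda/L$, and $K_i=\Pr[I_u=i]/\ell_i$ for an item $i$ at level $u\ge1$. The cost of a policy is then

$$\lambda\,\frac{|O_0|}{L}+\sum_{u=1}^D \mathbb E\left[\frac{|O_{I_u}|}{\ell_{I_u}}\right],\tag{1}$$

and $\kappa\le(D+1)/M$. We call the $u$th expectation in (1) the *cost of level $u$*.

For fixed $M$ and $D$, the construction takes time polynomial in $m$ and $k$. Indeed, $M^R$ is polynomial in $k$. Step 2 has at most $m^M$ outcomes. In Step 3, it matters only which of at most $mM^r$ intervals with rational endpoints contains each $\theta_j$. We can therefore enumerate all children of an item and compute their probabilities exactly.

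**Lemma 2.2.** *Given $r$, the block selected from any cell is uniformly distributed in that cell. Consequently, a uniform entry of the track of a random child is a uniform entry of the track of its parent.*

*Proof.* Under both rules, $w_j$ has distribution $\pi$. A given block with label $v$ is therefore selected with probability $\pi(v)/(\deg(v)M^r)=1/(mM^r)$. □

We next show that, within a typical group, a policy for the parent cannot treat early cells differently from late ones. Suppose that each block $p$ on the parent's track has a color $\chi(p)$. For a cell or group $C$, let $\mu_{C,v}$ be the distribution of the color of a uniform block with label $v$ in $C$.

**Lemma 2.3.** *Suppose that $\chi$ uses at most $k^2$ colors. Run the experiment, choose a group $g$ uniformly, and let $b_1<\dots<b_M$ be the blocks selected in $g$. Draw colors $c_1,\dots,c_M$ independently, where $c_j$ has distribution $\mu_{g,v}$ if $b_j$ has label $v$. Then, for every function $F$ with values in $[0,B]$,*

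$$\bigl|\mathbb E\,F(\chi(b_1),\dots,\chi(b_M))-\mathbb E\,F(c_1,\dots,c_M)\bigr|\le B/M .$$

*Proof.* Fix $v$. For $0\le r\le R$, let $H_r$ be the average entropy of $\mu_{C,v}$ over the cells $C$ of length $mM^r$. Then $0\le H_r\le2\ln k$.

The groups at scale $r$ are the cells at scale $r+1$, and $\mu_{g,v}$ is the average of $\mu_{C,v}$ over the $M$ cells of $g$. Hence the relative entropy of $\mu_{C,v}$ with respect to $\mu_{g,v}$, averaged over all groups $g$ at scale $r$ and all cells $C$ of $g$, equals $H_{r+1}-H_r$. Its average over $r$ is at most $(2\ln k)/R\le M^{-4}$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mu_{C,v}$ and $\mu_{g,v}$ is at most $M^{-2}$.

This holds for each $v$, and the label chosen for a cell has distribution $\pi$ whatever the scale and the cell. So the same bound holds when $v$ is the label chosen for $C$.

Given $r$, $g$, and the chosen labels, the colors $\chi(b_j)$ are independent, because they use distinct variables $\theta_j$. Each has the distribution $\mu_{C,v}$ of its own cell and label. The total variation distance between two product distributions is at most the sum of the distances between their factors. The expectation of this sum is at most $M\cdot M^{-2}=1/M$. □

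### 2.3. Encoding a directed graph.

For a loopless directed graph $G$ with $n$ vertices, let $\mathrm{val}(G)$ be the maximum, over $f\colon V\to\mathbb Z$, of the fraction of arcs $(v,w)$ with $f(v)>f(w)$. Arcs are counted with their weights or multiplicities. This is the value of the maximum acyclic subgraph problem, and it is attained by some $f\colon V\to[n]$.

We will use the following observation. Assign to each vertex $v$ a distribution $\nu_v$ on the integers. Choose a uniform arc $(v,w)$, and then independent $X\sim\nu_v$ and $Y\sim\nu_w$. Then

$$\Pr[X\le Y]\ge1-\mathrm{val}(G).\tag{2}$$

Indeed, $\Pr[X>Y]$ is the expected value of the solution that draws each $f(v)$ independently from $\nu_v$.

Call a constant $\alpha\in(1/2,1]$ *hard* if, for every sufficiently small $\eta>0$, it is NP-hard to distinguish weighted directed graphs with $\mathrm{val}(G)\ge\alpha-\eta$ from those with $\mathrm{val}(G)\le\frac12+\eta$. We rely on two known results:

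- Under the UGC, $\alpha=1$ is hard (Guruswami et al. [10, 11]).
- Unconditionally, $\alpha=3/4$ is hard. This is the gap behind the inapproximability factor $2/3+\varepsilon$ of Bhangale and Khot [3].

**Lemma 2.4.** *If $\alpha$ is hard, then for every fixed $M$ it remains hard for unweighted, loopless, connected Eulerian multigraphs with $m\ge M$ explicitly listed arcs.*

*Proof.* Normalize the weights to sum to 1. Replace each arc of weight $q$ by $\lfloor qn^2/\eta\rfloor$ parallel arcs, and add a directed cycle through all vertices. This changes the value by $O(\eta)$.

Let $U$ be the set of vertices whose out-degree exceeds their in-degree, and let $e$ be the total excess. The arcs leaving $U$ outnumber those entering it by $e$. Rank $U$ above its complement, and order each of the two sets randomly. This shows that $\mathrm{val}(G)\ge\frac12+\frac e{2m}$.

Thus $e=O(\eta m)$ whenever the input is of the low-value kind. If this bound fails, we output a long directed cycle, whose value is close to 1. Otherwise, we balance the degrees by adding $e$ arcs from the vertices with excess in-degree to $U$. This changes the value by $O(\eta)$. Finally, we replace every arc by $M$ copies. Since $\eta$ is arbitrary, the lemma follows. □

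Given a graph as in Lemma 2.4, build the tree of §2.2 with $k=n$. The root has no windows. Consider any other item, with track $p_1<\dots<p_\ell$. Call an index $j<\ell$ *linked* if the parent's track has an entry strictly between $p_j$ and $p_{j+1}$. The item has the following windows:

(a) each block $p_j$;

(b) for each linked $j$ and each $a\in[k]$, the set of periods strictly between $(p_j,a)$ and $(p_{j+1},a)$.

We call the result the *graph instance*. Lemma 2.2 has two immediate consequences for it. First, every block lies on the track of some child of the root. So in a feasible policy every item, including the root, orders in every block of its track. Second, an index $j<\ell$ is unlinked only if $p_j$ is the last entry of its cell. Given $r$, this has probability at most $1/m\le1/M$.

**Lemma 2.5.** *Under either rule, the graph instance satisfies $\mathrm{OPT}\le\lambda+D\,(2-\mathrm{val}(G)+1/M)$.*

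*Proof.* Let $f\colon V\to[k]$ attain $\mathrm{val}(G)$. Every item places a *regular order* in period $(p,f(v_p))$ for each block $p$ on its track. This meets the windows (a).

Consider a linked index $j$, and recall that $p_j$ has label $w_j$. If $f(w_j)>f(w_{j+1})$, then every $a$ satisfies $a<f(w_j)$ or $a>f(w_{j+1})$, so the regular orders meet all windows (b) for $j$. Otherwise, the item also joins one regular order of its parent in a block strictly between $p_j$ and $p_{j+1}$. This one order meets all of these windows. The policy is thus nested and feasible.

Unless $M$ divides $j$, the pair $(w_j,w_{j+1})$ is a uniform arc. Each level $u\ge1$ therefore costs at most $1+(1-\mathrm{val}(G))+1/M$. The root costs $\lambda$. □

## 3. The joint replenishment problem.

In this section, we use the graph instance with $D=1$, $\lambda=1/4$, and the walk rule. This is an instance of the JRP with deadlines. By Lemma 2.5, its optimal cost is at most $\frac94-\mathrm{val}(G)+\frac1M$. We will show that no policy is substantially cheaper, even if it places several joint orders in a block.

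### 3.1. Analysis of the JRP reduction.

Call $j$ an *ascent* of a sequence $a_1,a_2,\dots$ if $a_j\le a_{j+1}$. For nonempty sets $A_1,\dots,A_M\subseteq[k]$, let $\mathrm{asc}(A_1,\dots,A_M)$ be the least number of ascents of a sequence $a_1,\dots,a_M$ with $a_j\in A_j$. The main step of the analysis extends (2) from single numbers to sets.

**Lemma 3.1.** *For each vertex $v$, let $\mu_v$ be a distribution on nonempty subsets of $[k]$. Let $w_1,\dots,w_M$ be a stationary walk, and, given the walk, draw $A_j\sim\mu_{w_j}$ independently. Let $\beta=\mathbb E[1/|A_1|]$. Then*

$$\frac1M\,\mathbb E\,\mathrm{asc}(A_1,\dots,A_M)\ \ge\ \frac12-\mathrm{val}(G)+\frac\beta2-\frac1M .$$

*Proof.* Define a greedy sequence as follows. Let $a_1=\max A_1$. Let $a_{j+1}$ be the largest element of $A_{j+1}$ that is smaller than $a_j$, or $\max A_{j+1}$ if there is none.

This sequence has the fewest ascents. To see this, compare it with any other sequence $a'$. We claim that after $j$ terms, either the greedy sequence has fewer ascents, or it has equally many and $a_j\ge a'_j$. This holds for $j=1$, and there are three cases in the induction step.

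- If the greedy sequence has fewer ascents, it can lose its lead only by ascending, and then it moves to $\max A_{j+1}$.
- If the counts are equal and $a'$ descends, then the greedy sequence descends to a value at least $a'_{j+1}$.
- If the counts are equal and $a'$ ascends, then the greedy sequence either takes the lead or moves to $\max A_{j+1}$.

Now extend the walk and the sets by one more step. Let $J$ be uniform in $[M]$ and independent of everything else. Let $\rho_{v,A}$ be the conditional distribution of $a_J$ given $(w_J,A_J)=(v,A)$. All pairs $(w_j,A_j)$ have the same distribution, so $\rho$ is defined for every pair that can occur. For each $j\le M+1$, draw $z_j$ from $\rho_{w_j,A_j}$ using fresh randomness. We compare $a_J$ first with $z_J$ and then with $z_{J+1}$.

Given $(w_J,A_J)$, the variables $a_J$ and $z_J$ are independent and identically distributed on $A_J$. By the Cauchy–Schwarz inequality, they coincide with probability at least $1/|A_J|$. By symmetry,

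$$\Pr[a_J<z_J]\le\frac{1-\beta}2.\tag{3}$$

Next, let $\nu_v=\sum_A\mu_v(A)\rho_{v,A}$. This is the distribution of $a_J$ given $w_J=v$. The greedy value $a_j$ depends only on $A_1,\dots,A_j$. By the Markov property, $w_{J+1}$ is therefore independent of $a_J$ given $w_J$. Moreover, given $w_J$, $a_J$, and $w_{J+1}=w$, the variable $z_{J+1}$ has distribution $\nu_w$. Since $(w_J,w_{J+1})$ is a uniform arc, (2) applies and gives

$$\Pr[a_J\le z_{J+1}]\ge1-\mathrm{val}(G).\tag{4}$$

Finally, if $a_j\le z_{j+1}$, then either $j$ is an ascent or $a_{j+1}<z_{j+1}$. Summing over $j=1,\dots,M-1$ and using (3) and (4), we obtain

$$M(1-\mathrm{val}(G))-1\ \le\ \sum_{j=1}^{M-1}\Pr[a_j\le z_{j+1}]\ \le\ \mathbb E\,\mathrm{asc}(A_1,\dots,A_M)+M\,\frac{1-\beta}2 .$$

Dividing by $M$ proves the lemma. □

**Lemma 3.2.** *Every feasible policy costs at least $\frac94-\mathrm{val}(G)-\frac3M$.*

*Proof.* Let $A(p)\ne\emptyset$ be the set of positions of the joint orders in block $p$. Let $\bar n$ be the average of $|A(p)|$ over all blocks, so that the joint orders cost $\bar n/4$. Define the color of $p$ by

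$$\chi(p)=\begin{cases}A(p)&\text{if }|A(p)|\le2,\\ [k]&\text{otherwise.}\end{cases}$$

There are at most $k+\binom k2+1\le k^2$ colors. We also have

$$\frac1{2|\chi(p)|}\ \ge\ \frac34-\frac{|A(p)|}4,\tag{5}$$

because equality holds when $|A(p)|\le2$, and otherwise the right-hand side is not positive.

Consider an item $i\ne0$ with track $p_1<\dots<p_\ell$. Let $a_j$ be the position of its first order in $p_j$, so that $a_j\in\chi(p_j)$. Suppose that $j$ is a linked ascent. The window (b) with $a=a_j$ then forces an order strictly between $(p_j,a_j)$ and $(p_{j+1},a_{j+1})$. These orders are distinct from each other and from the $\ell$ first orders. Hence $|O_i|$ is at least $\ell$ plus the number of linked ascents.

We count only the ascents within groups, and subtract the unlinked indices. In the notation of Lemma 2.3, the cost of level 1 is at least

$$1+\frac1M\,\mathbb E\,\mathrm{asc}(\chi(b_1),\dots,\chi(b_M))-\frac1M\ \ge\ 1+\frac1M\,\mathbb E\,\mathrm{asc}(c_1,\dots,c_M)-\frac2M .$$

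Given $r$ and $g$, the labels of $b_1,\dots,b_M$ form a stationary walk, so Lemma 3.1 applies with $\mu_v=\mu_{g,v}$. A fraction $\pi(v)$ of the blocks of $g$ have label $v$. The corresponding $\beta$ is therefore the average of $1/|\chi(p)|$ over the blocks of $g$. Averaging over $r$ and $g$ and using (5), we find that level 1 costs at least

$$1+\frac12-\mathrm{val}(G)+\left(\frac34-\frac{\bar n}4\right)-\frac3M .$$

Adding the joint ordering cost $\bar n/4$ completes the proof. □

**Theorem 3.1.** *For every $\varepsilon>0$, it is NP-hard to approximate the JRP within $7/6-\varepsilon$. Under the UGC, it is NP-hard to approximate it within $7/5-\varepsilon$. Both statements hold for window instances and for additive instances.*

*Proof.* By Lemmas 2.5 and 3.2, the optimal cost of the graph instance is within $3/M$ of $\frac94-\mathrm{val}(G)$. Lemma 2.1, with error $1/M$, produces an additive instance whose optimal cost is larger by at most $3/M$. Its root has no holding cost, so it is an instance of the JRP.

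Let $\alpha$ be hard. Choose $M$ large and $\eta$ small, and apply the reduction to the graphs of Lemma 2.4. For either kind of instance, a guarantee of any constant below

$$\frac{9/4-1/2}{9/4-\alpha}$$

would then distinguish the two kinds of graphs. This ratio is $7/6$ for $\alpha=3/4$ and $7/5$ for $\alpha=1$. □

## 4. The assembly problem.

We now use deep trees, always with the tour rule. An item can adapt its parent's orders to its own track only by discarding some of them, and a discarded order is lost to all of its descendants. Both arguments in this section show that, as a result, little adaptation is possible at a typical level.

### 4.1. Analysis of the assembly reduction.

Consider the graph instance with $\lambda=1$ and depth $D$.

**Lemma 4.1.** *Every feasible policy costs at least $1+D\,(2-\mathrm{val}(G)-3/M)$.*

*Proof.* Let $\tau_u$ be the probability that $I_u$ orders at least twice in a uniform block of its track. The root costs at least $1+\tau_0$.

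Fix an item at level $u-1$, and color each block of its track by the position of its first order there. Consider a child $i$ with track $p_1<\dots<p_\ell$. Call an index $j$ *forcing* if

- $j$ is linked,
- $\chi(p_j)\le\chi(p_{j+1})$, and
- the parent orders only once in $p_j$.

For such a $j$, the window (b) with $a=\chi(p_j)$ contains no order of the parent in $p_j$ or in $p_{j+1}$. So $i$ must order strictly between these two blocks. Thus $|O_i|$ is at least $\ell$, plus the number of blocks on its track in which $i$ orders at least twice, plus the number of forcing indices.

Apply Lemma 2.3, with $F$ equal to the number of ascents divided by $M$, and then (2). The expected number of indices with $\chi(p_j)\le\chi(p_{j+1})$, as a fraction of $\ell$, is at least

$$\left(1-\frac1M\right)(1-\mathrm{val}(G))-\frac1M\ \ge\ 1-\mathrm{val}(G)-\frac2M .$$

Now average over the parent as well. The unlinked indices account for an expected fraction of at most $1/M$. By Lemma 2.2, the indices for which the parent orders at least twice in $p_j$ account for an expected fraction $\tau_{u-1}$. The cost of level $u$ is therefore at least

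$$2-\mathrm{val}(G)-\frac3M+\tau_u-\tau_{u-1}.$$

Sum over $u$ and add the cost of the root. The terms $\tau_u$ telescope to $\tau_D\ge0$. □

**Theorem 4.1.** *For every $\varepsilon>0$, there is a constant $D$ such that it is NP-hard to approximate the assembly problem on trees of depth $D$ within $6/5-\varepsilon$. Under the UGC, the same holds with $3/2-\varepsilon$. Both statements hold for window instances and for additive instances.*

*Proof.* By Lemmas 2.5 and 4.1,

$$\mathrm{OPT}/D=2-\mathrm{val}(G)+O(1/M+1/D).$$

Since $\kappa\le(D+1)/M$, the same estimate holds for the additive instance of Lemma 2.1. Let $\alpha$ be hard, and take $M$ and $D$ large. By Lemma 2.4, it is NP-hard to achieve any constant factor below $(3/2)/(2-\alpha)$. This ratio is $6/5$ for $\alpha=3/4$ and $3/2$ for $\alpha=1$. □

### 4.2. The integrality gap.

For the integrality gap we need no labels. Apply §2.2 to the graph with one vertex and one loop, with $\lambda=0$. The colors $c_1,\dots,c_M$ of Lemma 2.3 are then independent and identically distributed, given the group.

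We use longer windows than before. The root has none. Any other item, with track $p_1<\dots<p_\ell$, has the following windows:

(c) for each $j\le\ell-1$, the interval from $(p_j,1)$ to $(p_{j+1},k)$;

(d) for each $j\le\ell-2$ and each $a\in[k]$, the set of periods strictly between $(p_j,a)$ and $(p_{j+2},a)$.

**Lemma 4.2.** *This instance has $\mathrm{LP}\le Dk/(2k-1)$.*

*Proof.* Set $y^i_s=1/(2k-1)$ if $s$ lies in a block on the track of $i$, and $y^i_s=0$ otherwise. Each track is contained in the track of the parent, so $y^i_s\le y^{\sigma(i)}_s$. A window (c) contains $2k$ periods of the track, and a window (d) contains $(k-a)+k+(a-1)=2k-1$. So $y$ is feasible, and each level $u\ge1$ costs $k/(2k-1)$. □

Fix a feasible policy. Let $\chi_i(p)$ be the position of the first order of item $i$ in block $p$. If there is no such order, call the block *empty* for $i$ and set $\chi_i(p)=k+1$. Define

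$$\varphi(a,b,c)=\mathbf 1[a\le k]+\mathbf 1[a=b=k+1]+\mathbf 1[a\le c\le k<b].$$

Note that $0\le\varphi\le2$.

**Lemma 4.3.** *Every item $i\neq0$ with track $p_1<\dots<p_\ell$ satisfies*

$$|O_i|\ge\sum_{j=1}^{\ell-2}\varphi\bigl(\chi_i(p_j),\chi_i(p_{j+1}),\chi_i(p_{j+2})\bigr).$$

*Proof.* We assign a distinct order to each nonzero indicator.

*Case 1. The block $p_j$ is not empty.* Use the first order in $p_j$.

*Case 2. The blocks $p_j$ and $p_{j+1}$ are both empty.* Window (c) supplies an order strictly between them.

*Case 3. The block $p_{j+1}$ is empty and $\chi_i(p_j)\le\chi_i(p_{j+2})\le k$.* Window (d) with $a=\chi_i(p_j)$ supplies an order strictly between the first order in $p_j$ and the first order in $p_{j+2}$.

The first orders in the blocks of the track cut the horizon into disjoint open intervals. Each occurrence of Case 3 uses a different one of these intervals. Such an interval contains exactly one empty block of the track, so it is not used by Case 2. The occurrences of Case 2 use disjoint gaps between blocks. All assigned orders are therefore distinct. □

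**Lemma 4.4.** *Let $\gamma=1-1/(3\sqrt3)$. Every feasible policy costs at least $D(\gamma-4/M)-6k$.*

*Proof.* First let $a,b,c$ be independent and identically distributed on $[k+1]$, and let $\xi=\Pr[a=k+1]$. Given that $a,c\le k$, the event $a\le c$ has probability at least $1/2$. Hence

$$\mathbb E\,\varphi(a,b,c)\ \ge\ (1-\xi)+\xi^2+\frac{\xi(1-\xi)^2}2\ =\ 1-\frac{\xi-\xi^3}2\ \ge\ \gamma,\tag{6}$$

where the minimum is attained at $\xi=1/\sqrt3$.

Let $\Phi_u$ be the expectation of $\chi_{I_u}(p)$ for a uniform block $p$ on the track of $I_u$. Then $1\le\Phi_u\le k+1$. Because the policy is nested, $\chi_{I_u}(p)\ge\chi_{I_{u-1}}(p)$. By Lemma 2.2, the expected difference between these two integers is $\Phi_u-\Phi_{u-1}$. This quantity therefore bounds the expected fraction of the track of $I_u$ on which they differ.

In the bound of Lemma 4.3, replace the colors of the item by those of its parent. Each changed color affects at most three terms, by at most 2 each. Then discard the triples that are not contained in one group, and apply Lemma 2.3 to the parent's coloring with

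$$F(c_1,\dots,c_M)=\frac1M\sum_{j=1}^{M-2}\varphi(c_j,c_{j+1},c_{j+2})\in[0,2].$$

By (6), the cost of level $u$ is at least

$$\left(1-\frac2M\right)\gamma-\frac2M-6(\Phi_u-\Phi_{u-1})\ \ge\ \gamma-\frac4M-6(\Phi_u-\Phi_{u-1}).$$

Summing over $u$ and using $\Phi_D-\Phi_0\le k$ proves the lemma. □

**Theorem 4.2.** *Over trees of unbounded depth, the integrality gap of the relaxation of the assembly problem is at least $2-2/(3\sqrt3)>1.615$. This holds for window instances and for additive instances.*

*Proof.* Take $M=k$ and $D=k^2$, and let $k\to\infty$. Lemmas 4.2 and 4.4 give $\mathrm{LP}/D\le\frac12+O(1/k)$ and $\mathrm{OPT}/D\ge\gamma-O(1/k)$. Since $\kappa/D=O(1/k)$, Lemma 2.1 gives the same estimates for an additive instance and its relaxation (P). In both cases, the ratio is at least $2\gamma-O(1/k)$. □

## 5. Conclusions.

We have shown that, under the UGC and unless $\mathrm P=\mathrm{NP}$, the guarantee of 2 in [13] cannot be reduced below $7/5$ for the JRP or below $3/2$ for the assembly problem. Regardless of complexity assumptions, no analysis that uses (P) as its only lower bound can prove a guarantee of 1.615 for the assembly problem.

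These bounds do not determine the exact approximability of either problem. Our additive instances only imitate deadlines, and it would be interesting to know whether holding costs that are actually paid lead to larger bounds. The reductions also do not apply when the holding rates are constant over time.

Finally, our bound on the integrality gap of the assembly problem exceeds our hardness bound. We do not know whether the instances of §4.2 can be turned into a hardness result, or whether a stronger relaxation can do better than (P) in the worst case.
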